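# Coresets Are Nearly Sample-Optimal for Tracking the Population Gradient of Overparameterized Networks under Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Coreset methods for noisy labels rest on the belief that, when the Jacobian of a network is approximately low-rank, a small weighted subset can drive training without overfitting. We determine how much data this requires, up to logarithmic factors. The task is to keep each of $T$ updates within $\alpha$ of the population gradient, given i.i.d. examples with arbitrary label noise. Suppose that at the visited parameters the per-example gradients have norm at most 1, and the eigenvalues of their covariance are at most $1=\lambda_1\ge\lambda_2\ge\dots>0$. Let $k^*$ be the least $k$ with $\min\{1,\sum_j\min(\lambda_j,1/k)\}\le\alpha^2k$. For small $\alpha$, and in the worst case over models of any size, the sample complexity is
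$$\tilde\Theta(Tk^*+1/\alpha^2).$$
The upper bound is attained by weighted coresets of size $\tilde O(k^*)$. It needs no smoothness and no proximity to initialization. The lower bound holds for every method, whether or not it uses coresets. For the squared loss with bounded outputs and Jacobian rows, only $\tilde O(1/\alpha^2)$ of the examples need a label.

## 1 Introduction

A network that revisits the same noisy labels many times can memorize them. A popular defense is to train each step on a small weighted subset of the data. Mirzasoleiman, Cao and Leskovec [1] proposed CRUST, which selects medoids in gradient space. Their motivation is spectral. The Jacobian has a few large singular values, spanning an *information space*, and many small ones, spanning a *nuisance space* [2, 3]. A subset that captures the former should be enough for learning, at any point of training and for any architecture.

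The theory behind this picture is incomplete. The theorem in [1] concerns accuracy on the selected subset and assumes that this subset is nearly clean. Generalization is left for future work. Earlier guarantees [2, 3, 4] keep the parameters near their initialization. Once the parameters move freely, the information space depends on the data, including the noise. It is then unclear what low rank buys.

Here we answer this question for a strong form of generalization: every update must be close to the *population* gradient, which does not depend on which training labels were flipped. A fresh batch for each step achieves this with $\tilde O(T/\alpha^2)$ examples. Differential privacy achieves it with $\tilde O(\sqrt{mT}/\alpha^2)$ examples for a model with $m$ parameters [6], which is no better once $m\ge T$.

The key idea of our method, FRESCO (fresh coresets), is to give the data two roles. A small coreset, used once, supplies the *directions* of an update. A second sample, reused at every step, supplies only the *weights*. For gradients of norm at most 1 and a spectral bound $\lambda$, we prove three results.

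- **Coresets suffice.** Coresets of size $\tilde O(k^*)$ track the population gradient using $\tilde O(Tk^*+1/\alpha^2)$ examples in total, for any number of parameters (Theorem 4.3).
- **Labels can be reused.** For the squared loss with bounded outputs and Jacobian rows, $\tilde O(1/\alpha^2)$ noisy labels suffice. The other examples may be unlabeled (Theorem 4.4).
- **Inputs are used up.** If all $\lambda_j$ are positive and the model is large enough, every method needs $\tilde\Omega(Tk^*+1/\alpha^2)$ examples (Theorem 5.1).

Thus the coreset size is also the rate at which training must consume data. For $\lambda_j=j^{-s}$ with $s>1$, this rate is $\alpha^{-2s/(2s-1)}$ examples per step, compared with $\alpha^{-2}$ for fresh batches.

## 2 Additional Related Work

The reuse of a sample for adaptively chosen queries was studied in [5, 6], with lower bounds in [7, 8, 9]. The optimal rate for *scalar* queries is the subject of recent work [10]. We use a scalar mechanism as a tool (Lemma 4.2) and prove it in full, but we claim no novelty for the scalar rate. Its proof uses the reusable holdout and the stability arguments of [5, 6]. The reduction from vector to scalar queries by a random rotation is from [11]. The label correction in Theorem 4.4 follows the guess-and-check scheme of [12]; see also [13].

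More closely related is the work of Livni [14], who proved an $\Omega(\alpha^{-3})$ lower bound for $T\approx\alpha^{-2}$ adaptive gradient queries, with no spectral assumption. Our lower bound follows the trace-and-remove plan and the one-time pads of [7, 8]. The new step shows that the spectrum forces each answer to expose many examples.

Auxiliary data have been used to identify a gradient subspace in private training [15, 16]. The approximation of a mean from the span or convex hull of a random sample is studied in kernel quadrature [17, 18], and Lemma 4.1 is a bound of that type. To our knowledge, the sample complexity of adaptive gradient estimation had not been characterized in terms of the spectrum.

## 3 Problem Setting: Tracking the Population Gradient from Noisy Labeled Data

Examples $z=(x,y)$ are drawn i.i.d. from a distribution $P$. The observed label $y$ may be corrupted in any instance-dependent way. A model with parameters $W\in\mathbb R^m$ has loss $\ell(W;z)$, and we write
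$$g(W;z)=\nabla_W\ell(W;z),\qquad G(W)=\mathbb E\,g(W;z).$$
Let $\lambda_1(W)\ge\lambda_2(W)\ge\cdots$ be the eigenvalues of the covariance of $g(W;z)$.

For the squared loss $\frac12(f(W,x)-y)^2$, we have $G=\mathbb E[(f-\mathbb E[y|x])\nabla f]$. Suppose, for instance, that the class values sum to zero and each label is replaced by a uniformly random one with probability $\rho<1$. Then $G$ is the gradient for the *clean* labels scaled by $1-\rho$. If $|f|,|y|\le1$, the covariance of $g$ is at most $4\,\mathbb E[\nabla f\nabla f^\top]$. So decay of the Jacobian spectrum implies decay of $\lambda_j(W)$.

A *gradient oracle* holds $n$ examples. At step $\tau=1,\dots,T$ it receives $W^\tau$ and returns a vector $v^\tau$. An *optimizer* chooses each $W^\tau$ from the earlier answers and has no other access to the sample. Gradient descent, $W^{\tau+1}=W^\tau-\eta v^\tau$, is one example.

A *profile* is a sequence $1=\lambda_1\ge\lambda_2\ge\dots>0$. We call $W$ *admissible* if $\|g(W;z)\|\le1$ almost surely and $\lambda_j(W)\le\lambda_j$ for all $j$. The eigenvectors may change arbitrarily with $W$.

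An oracle is *accurate* if the following holds with probability at least $2/3$, for every loss, distribution and optimizer:
$$\|v^\tau-G(W^\tau)\|\le\alpha\quad\text{at every step $\tau\le T$ for which $W^1,\dots,W^\tau$ are admissible.}$$

Finally, define
$$\varepsilon_k(\lambda)^2=\frac1k\min\Big\{1,\sum_j\min(\lambda_j,1/k)\Big\},\qquad k^*=\min\{k\ge1:\varepsilon_k(\lambda)\le\alpha\}.$$
For every profile, $1/\alpha\le k^*\le\lceil1/\alpha^2\rceil$. The notation $\tilde O$ hides powers of $\log(T/\alpha\beta)$ and of the logarithm of the coreset size, where $\beta$ is the failure probability. It hides no dependence on $m$.

## 4 Our Approach: FRESCO

We first show that a small random subset admits good weights. We then find those weights from reused data. The proofs are in the Appendix.

### 4.1 Extracting Subsets That Surround the Population Gradient

The average of $b$ gradients misses $G$ by about $b^{-1/2}$. Their convex hull comes much closer when the spectrum decays.

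**Lemma 4.1.** *Let $g_1,\dots,g_b$, with $b\ge2$, be i.i.d. vectors of norm at most 1, with mean $G$ and covariance eigenvalues $\lambda'$. There is an absolute constant $C$ such that, with probability at least $1/2$,*
$$\operatorname{dist}\big(G,\operatorname{conv}\{g_1,\dots,g_b\}\big)\le C\sqrt{\log(4b)}\;\varepsilon_b(\lambda').$$

### 4.2 Fitting the Weights on Reused Data

The subset alone cannot tell us which point of its hull is close to $G$. Finding that point takes only one number per element, however large $m$ is. We obtain these numbers from the following mechanism.

A *comparison* is a function $q$ of $z$ with values in $[-1,1]$, together with a number $c$. The answer 1 is *correct* if $\mathbb Eq\ge c-\alpha$, and the answer 0 is correct if $\mathbb Eq\le c+\alpha$.

**Lemma 4.2.** *Let $K\le Q$ and $\alpha,\beta\in(0,1)$. There is a mechanism that answers up to $Q$ adaptively chosen comparisons, stopping after its $K$-th answer 1, and uses*
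$$O\big((\sqrt K/\alpha+1/\alpha^2)\operatorname{polylog}(2Q/\alpha\beta)\big)$$
*examples. With probability at least $1-\beta$, all its answers are correct.*

To estimate $\mathbb Eq$, try $c=1,1-\alpha,1-2\alpha,\dots$ and output the first $c$ that is answered 1. If the answers are correct, this takes $O(1/\alpha)$ comparisons and one answer 1, and it has error at most $2\alpha$. So $\tilde O(\sqrt K/\alpha+1/\alpha^2)$ examples suffice to estimate $K$ adaptively chosen means.

Let $\operatorname{clip}$ denote truncation to $[-1,1]$.

> **Algorithm 1: FRESCO**
>
> Set $k=b\lceil\log_2(3T/\beta)\rceil$ and $M^2=2\log(192T/\alpha^2\beta)$. Keep a pool of $Tk$ examples and a separate reused sample. Project all per-example gradients onto the unit ball. At step $\tau$:
>
> 1. Take $k$ unused examples from the pool, and compute their gradients $g_1,\dots,g_k$ at $W^\tau$.
> 2. Draw a uniformly random orthonormal basis $u_1,\dots,u_r$ of their span.
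> 3. For each $i\le r$, use the reused sample and Lemma 4.2 to estimate the mean of $q_i(z)=\operatorname{clip}(\sqrt r\langle u_i,g(W^\tau;z)\rangle/M)$ within $\alpha/4M$. Call the estimate $a_i$.
> 4. Return the point $v^\tau$ of $\operatorname{conv}\{g_1,\dots,g_k\}$ closest to $\hat g=(M/\sqrt r)\sum_ia_iu_i$.

Each update is the gradient of a weighted coreset, with nonnegative weights that sum to one. The algorithm sees the model only through the gradients of its own examples at the current iterate.

**Theorem 4.3.** *Let $b\ge2$ and $\alpha,\beta\in(0,1)$. Run FRESCO with a reused sample of size $\tilde O(\sqrt{Tk}/\alpha+1/\alpha^2)$. For every loss, distribution and optimizer, the following holds with probability at least $1-\beta$. At every step where $\|g(W^\tau;z)\|\le1$ almost surely,*
$$\|v^\tau-G(W^\tau)\|\le\alpha/2+C\sqrt{\log(4b)}\;\varepsilon_b(\lambda(W^\tau)).$$
*In particular, for some $b=O(k^*\log2k^*)$ the error is at most $\alpha$ at every admissible step, and the total number of examples is $\tilde O(Tk^*+1/\alpha^2)$.*

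The first bound adapts to the spectrum at each step, and the algorithm does not need to know that spectrum.

### 4.3 Further Reducing the Number of Labels

For the squared loss, each gradient is a multiple of a Jacobian row, and Jacobian rows do not involve labels. We can therefore build the coreset from unlabeled inputs and fit real coefficients to its rows.

**Theorem 4.4.** *Consider the squared loss with $|y|\le1$. There is an oracle that uses $\tilde O(1/\alpha^2)$ labeled examples and $\tilde O(Tk^*+1/\alpha^2)$ unlabeled inputs, with the following guarantee. With probability at least $1-\beta$, its error is at most $\alpha$ at every admissible step where $|f|\le1$ and $\|\nabla f\|\le1$ almost surely.*

So the number of noisy labels grows only polylogarithmically with the length of training.

### 4.4 Iterating the Updates

**Corollary 4.5.** *Suppose every $W$ is admissible, and the population loss $\mathcal L$ has gradient $G$, which is $H$-Lipschitz. Suppose also that $\mathcal L(W^1)-\inf\mathcal L\le\Delta$, where $\Delta>0$. Run gradient descent with FRESCO, with step size $1/H$, for $T=\lceil2H\Delta/\alpha^2\rceil$ steps. This uses $\tilde O((1+H\Delta k^*)/\alpha^2)$ examples, and with probability at least $1-\beta$,*
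$$\frac1T\sum_{\tau\le T}\|\nabla\mathcal L(W^\tau)\|^2\le2\alpha^2.$$

The individual losses need not be smooth. For constant $H\Delta$, the usual dimension-free bound for SGD is $O(\alpha^{-4})$ [19]. Corollary 4.5 gives $\tilde O(\alpha^{-3})$ when the spectrum decays exponentially.

## 5 Optimality

The next theorem shows that the pool of fresh examples cannot be avoided.

**Theorem 5.1.** *There is an absolute constant $c>0$ such that the following holds for every profile, every $T\ge1$ and every $\alpha\le1/100$. Suppose*
$$n<c\left(\frac{Tk^*}{\log(2Tk^*)}+\frac1{\alpha^2}\right).$$
*Then, for a suitable number of parameters, no oracle with $n$ examples is accurate. This holds regardless of running time, and in each of two restricted settings.*

*(a) The optimizer is gradient descent with step size 1, and the loss is infinitely differentiable. The oracle sees its examples and their gradients at the current iterate.*

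*(b) The model is a two-layer linear network with the squared loss, and the optimizer is arbitrary. The oracle knows the model and all its weights.*

In (b), the hard instances satisfy the extra assumptions of Theorem 4.4. The instance for the first term has a constant, noiseless label. The instance for the second term has a constant input. Hence both counts in Theorem 4.4 are nearly optimal: $\Omega(1/\alpha^2)$ labels and $\tilde\Omega(Tk^*)$ examples are necessary.

**Table 1.** The number $k^*$ of examples consumed per step, up to logarithmic factors.

| Profile | $k^*$ |
|---|---|
| No decay: $\sum_j\lambda_j=\infty$ | $\Theta(\alpha^{-2})$ |
| $\lambda_j=j^{-s}$, fixed $s>1$ | $\Theta(\alpha^{-2s/(2s-1)})$ |
| $\lambda_j=e^{1-j}$ | $\Theta(\alpha^{-1}\sqrt{\log(1/\alpha)})$ |
| Rank $r$ plus a tail $\sum_{j>r}\lambda_j=\mu^2$ | $O(\sqrt r/\alpha+\mu^2/\alpha^2)$ |

**Effect of the nuisance space.** For a model with one parameter, Lemma 4.2 needs only $\tilde O(\sqrt T/\alpha+1/\alpha^2)$ examples. With any positive profile, however fast it decays, the requirement rises to $\tilde\Omega(T/\alpha)$. Arbitrarily weak nuisance directions can record which examples an update used.

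**Size of the model.** The lower bound needs a large model. When $m$ is small, one can estimate all $m$ rotated coordinates with Lemma 4.2 and use $\tilde O(\sqrt{mT}/\alpha+1/\alpha^2)$ examples.

## 6 Conclusion

We characterized, up to logarithmic factors, the data needed to track the population gradient of arbitrarily large models with bounded gradients. The spectrum enters through a single number $k^*$. It gives both a sufficient coreset size and the necessary consumption of examples per step.

The result has limits. It does not analyze the medoid rule of [1]. Optimality is in the worst case and concerns gradient tracking, so we do not claim that Corollary 4.5 is optimal for finding stationary points. Good test accuracy also requires that descent on the population loss succeeds. We report no experiments.

## Broader Impact

The results bound how much new data a long training run needs in order not to fit accidents of its sample. They do not remove systematic labeling bias, which is part of the population gradient. The method gives no privacy to the coreset examples.

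## Appendix

## A Proofs for Theorems

Symbols introduced inside a proof are local to it.

### A.1 Proof of Lemma 4.1

Let $f_i=g_i-G$, so $\|f_i\|\le2$. Let $\bar f$ be their average and $\Sigma$ their covariance. Put $t=27\log(4b)/b$ and $A=\Sigma+tI$, and define the weights
$$w_i=1-\frac1{b-1}\sum_{j\ne i}\langle f_i,A^{-1}f_j\rangle .$$

**The weights are positive.** Given $f_i$, the summands are independent and centered. They are bounded by $4/t$, and their variance is at most $4\max_j\lambda'_j/(\lambda'_j+t)^2\le1/t$. Bernstein's inequality gives
$$\Pr[w_i<1/2]\le e^{-3(b-1)t/40}\le\frac1{4b}.$$
So all weights are at least $1/2$ with probability at least $3/4$.

**The weighted mean is small.** We have
$$\frac1b\sum_iw_if_i=tA^{-1}\bar f-U,\qquad U=\frac1{b(b-1)}\sum_{i\ne j}h_{ij},\qquad h_{ij}=(f_if_i^\top-\Sigma)A^{-1}f_j.$$
Let $d=\sum_j\min(\lambda'_j,t)$. Then
$$\mathbb E\|tA^{-1}\bar f\|^2=\frac1b\sum_j\frac{t^2\lambda'_j}{(\lambda'_j+t)^2}\le\frac db .$$
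Each $h_{ij}$ is centered given either of its two arguments, so it is uncorrelated with all terms other than $h_{ij}$ and $h_{ji}$. Moreover,
$$\mathbb E\|h_{12}\|^2\le4\,\mathbb E\langle f_1,A^{-1}f_2\rangle^2=4\sum_j\frac{\lambda_j'^2}{(\lambda'_j+t)^2}\le\frac{4d}t .$$
Hence $\mathbb E\|U\|^2\le16d/(b^2t)\le16d/b$. By Markov's inequality, $\|\frac1b\sum_iw_if_i\|^2\le136d/b$ with probability at least $3/4$.

When both events hold, normalizing the weights gives a point of the hull within $2\sqrt{136d/b}$ of $G$. Since $\operatorname{tr}\Sigma\le1$, we have $d/b\le27\log(4b)\,\varepsilon_b(\lambda')^2$. ∎

### A.2 Proof of Lemma 4.2

Set
$$L=\lfloor\log_2K\rfloor+1,\qquad K_j=2^{L-j},\qquad\theta=\frac{\alpha}{3L+1},\qquad\kappa=\frac1{2L},$$
$$\Lambda=\log\frac{140L^2Q}{\theta\beta},\qquad n_0=\left\lceil960\Lambda^2\Big(\frac1{\theta^2}+\frac{L\sqrt K}\theta\Big)\right\rceil .$$
Take independent samples $S_0,\dots,S_{L-1}$ of size $n_0$. Write $S_j[q]$ for the average of $q$ over $S_j$, and put $S_L[q]=P[q]=\mathbb Eq$. Let $\psi$ be the Huber function: $\psi(0)=0$, and $\psi'$ is truncation to $[-\kappa,\kappa]$.

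A *test* of a number $V$ fires with probability $1/(1+e^{-\Lambda V/\theta})$. It is *faulty* if it fires when $V<-\theta$ or stays silent when $V>\theta$. Each test is faulty with probability at most $e^{-\Lambda}$.

**The mechanism.** Maintain functions $h_1,\dots,h_L$ of $z$, initially zero, and let
$$\Delta_j(q)=S_{j-1}[q]-S_j[q]-S_0[\psi'(h_j)q].$$
On a comparison $(q,c)$, process the levels $j=1,\dots,L$ in turn:

- Test $\Delta_j(q)-2\theta$. If this test is silent, test $\Delta_j(-q)-2\theta$.
- If the test for $\pm q$ fires, add $\pm\theta q$ to $h_j$ and repeat the level.
- Abort once level $j$ has fired $K_j$ times in total.

Then test $V-c$, where $V=S_0[(1-\sum_j\psi'(h_j))q]$. Answer 1 if this test fires, and 0 otherwise.

Level $L$ uses $P$, so the real mechanism omits it. Since $K_L=1$, the two versions coincide unless the version with level $L$ aborts. We analyze that version.

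Suppose there is no abort and no faulty test. At each answer, $|\Delta_j(q)|\le3\theta$ for all $j$. The sum telescopes to $\sum_j\Delta_j(q)=V-P[q]$, so the answer is correct. At most $7LQ$ tests are made, so the probability $\varphi$ of a faulty test is at most $7LQe^{-\Lambda}$. It remains to bound the probability of an abort.

**Stability.** Fix the randomness of the party asking the comparisons. The transcript $\pi$ of test outcomes then determines all comparisons and all $h_j$.

Replace one example of $S_j$, where $j<L$. For a fixed history, this changes the log-odds of a test by some $\zeta$ with $|\zeta|\le\eta:=3\Lambda/(n_0\theta)$. Among the tests that involve $S_j$, at most $N=4K_{j+1}$ fire. Put
$$\epsilon_j=10\eta\Lambda\sqrt N=\frac{60\Lambda^2\sqrt{K_{j+1}}}{n_0\theta}.$$
Our choice of $n_0$ gives
$$\epsilon_j\le\kappa/8,\qquad\epsilon_j\le\theta\sqrt{K_{j+1}}/8.\tag{1}$$

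Let $t=1/(5\eta\sqrt N)\ge1$ and $\gamma=5t^2\eta^2\le t\eta\le1/5$. Consider a test that fires with probability $p$. Let $\chi\in\{0,1\}$ be its outcome, and let $R$ be the likelihood ratio of that outcome between the original and the modified sample. Then $R=(1-p+pe^\zeta)e^{-\zeta\chi}$, so
$$\mathbb E[R^te^{-\gamma\chi}]\le\exp\big(p\,[t(e^\zeta-1)+e^{-t\zeta-\gamma}-1]\big)\le1 .$$
For the last step, $e^x\le1+x+x^2$ on $[-1,1]$ bounds the bracket by $t\eta^2-\gamma+(t\eta+\gamma)^2\le0$.

Multiply over the tests that involve $S_j$. The likelihood ratio of $\pi$ then has $t$-th moment at most $e^{\gamma N}=e^{1/5}$. So it exceeds $e^{\epsilon_j}$ with probability at most $e^{1/5-2\Lambda}\le e^{-\Lambda}$.

Now let $F$ be a function of $z$ with values in $[0,B]$ that is determined by $\pi$. Exchanging one example of $S_j$ with an independent copy gives
$$\mathbb E\,S_j[F]\le e^{\epsilon_j}\mathbb E\,P[F]+Be^{-\Lambda},\qquad\mathbb E\,P[F]\le e^{\epsilon_j}\mathbb E\,S_j[F]+Be^{-\Lambda}.\tag{2}$$
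These also hold for $j=L$, with $\epsilon_L=0$.

**Aborts are rare.** Define the potential
$$\Phi_j=S_{j-1}[h_j]-S_j[h_j]-S_0[\psi(h_j)].$$
If a non-faulty test fires at level $j$, then $\Delta_j(\pm q)\ge\theta$. Since $\psi'$ is 1-Lipschitz, the update raises $\Phi_j$ by at least $\theta^2/2$.

Let $E_j$ be the event that level $j$ causes an abort, and let $B=K_j\theta$. At the end of the run, $|h_j|\le B$ and $\Phi_j\ge-3B$. Therefore
$$\mathbb E[\Phi_j1_{E_j}]\ge\tfrac12K_j\theta^2\Pr[E_j]-4B\varphi .$$

For an upper bound, apply (2) to the positive and negative parts of $h_j1_{E_j}$, and to $\psi(h_j)1_{E_j}$. With $\epsilon=\epsilon_{j-1}\ge\epsilon_j$, we obtain
$$\mathbb E[\Phi_j1_{E_j}]\le\mathbb E\Big[1_{E_j}\,P\big[4\epsilon|h_j|-\tfrac12\psi(h_j)\big]\Big]+5Be^{-\Lambda}\le16\epsilon^2\Pr[E_j]+5Be^{-\Lambda}.$$
The last step uses $\sup_u(4\epsilon|u|-\psi(u)/2)=16\epsilon^2$, which holds because $8\epsilon\le\kappa$.

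By (1), $16\epsilon^2\le K_j\theta^2/4$. Comparing the two bounds gives $\Pr[E_j]\le(20e^{-\Lambda}+16\varphi)/\theta$. The total failure probability is thus at most $140L^2Qe^{-\Lambda}/\theta=\beta$. The mechanism uses $Ln_0$ examples. ∎

### A.3 Proof of Theorem 4.3

We prove the bound for the projected gradients, which equal the true ones at the steps covered by the theorem. Let $\mathcal C$ be the hull at step $\tau$, and let $\Pi$ be the orthogonal projection onto its span.

**The hull.** The coreset is independent of $W^\tau$. Split it into $\lceil\log_2(3T/\beta)\rceil$ groups of size $b$. By Lemma 4.1, with probability at least $1-\beta/3T$ some group is good, and then
$$\operatorname{dist}(G,\mathcal C)\le C\sqrt{\log(4b)}\,\varepsilon_b(\lambda(W^\tau)).$$

**The estimates.** The pool, the random bases and the optimizer's randomness are independent of the reused sample. So Lemma 4.2 applies to the at most $Tk$ means requested. With probability at least $1-\beta/3$, all estimates are within $\alpha/4M$.

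**The truncation.** For fixed $z$, the variable $X_i=\sqrt r\langle u_i,g\rangle$ satisfies $\Pr[|X_i|>t]\le2e^{-t^2/2}$ over the random basis. Integrating gives $\mathbb E(|X_i|-M)_+^2\le4e^{-M^2/2}$. By Jensen's and Markov's inequalities, with probability at least $1-\beta/3T$,
$$\frac1r\sum_i\big(M\,\mathbb E_zq_i-\mathbb E_zX_i\big)^2\le(\alpha/4)^2 .$$

Since $\Pi G=r^{-1/2}\sum_i(\mathbb E_zX_i)u_i$, the last two events give $\|\hat g-\Pi G\|\le\alpha/2$. (If $r=0$, both vectors are zero.) The vectors $G$ and $\Pi G$ have the same nearest point in $\mathcal C$, and the nearest-point map is 1-Lipschitz. Hence
$$\|v^\tau-G\|\le\alpha/2+\operatorname{dist}(G,\mathcal C).$$
A union bound over the steps proves the first claim.

For the second claim, note that $k\varepsilon_k^2$ is nonincreasing in $k$ and monotone in the spectrum. At an admissible step, $b\ge k^*$ therefore gives $\varepsilon_b(\lambda(W^\tau))^2\le\alpha^2k^*/b$. So some $b=O(k^*\log2k^*)$ makes the second term at most $\alpha/2$. Finally, $\sqrt{Tk}/\alpha\le Tk+1/\alpha^2$. ∎

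### A.4 Proof of Theorem 4.4

Truncate $f$ to $[-1,1]$ and project $\nabla f$ onto the unit ball. This changes nothing at the steps covered by the theorem.

Take $k$ as in Theorem 4.3, and let $\Pi$ project onto the span of the Jacobian rows of $k$ fresh inputs. This span contains the gradients that these inputs would have with their unseen labels. So, as in A.3, $\|G-\Pi G\|\le\alpha/2$ at all the steps covered, with probability at least $1-\beta/3$.

Draw a random orthonormal basis of the span, and put $q_i(x)=\operatorname{clip}(\sqrt r\langle u_i,\nabla f\rangle/M)$. Suppose each $a_i$ is within $\alpha/4M$ of $\mathbb E[(f-y)q_i]$, and return $\hat g=(M/\sqrt r)\sum_ia_iu_i$. The truncation bias at most doubles, because $|f-y|\le2$. After increasing $M^2$ by $2\log4$, the argument of A.3 gives $\|\hat g-\Pi G\|\le\alpha/2$.

It remains to produce the $a_i$. Put $\alpha'=\alpha/32M$. Maintain a function $\hat y(x)\in[-1,1]$, initially zero. Given $q=q_i$, run Lemma 4.2 on the labeled sample with accuracy $\alpha'$, and ask the comparisons
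$$\big(\pm(y-\hat y)q/2,\ 2\alpha'\big).$$
Whenever one is answered 1, replace $\hat y$ by $\operatorname{clip}(\hat y\pm2\alpha'q)$ with the same sign, and ask again.

A correct answer 1 means $\pm\mathbb E[(y-\hat y)q]\ge2\alpha'$, so the update lowers $\mathbb E(y-\hat y)^2$ by at least $4\alpha'^2$. This quantity starts at most 1. Hence there are at most $1/(4\alpha'^2)$ such answers in the whole run, and $\tilde O(1/\alpha^2)$ labeled examples suffice.

When both answers are 0, we have $|\mathbb E[(y-\hat y)q]|\le6\alpha'$. A second copy of the mechanism, run on a separate unlabeled sample, estimates $\mathbb E[(f-\hat y)q]$ within $2\alpha'$. The total error is at most $8\alpha'=\alpha/4M$. This copy estimates at most $Tk$ means, so it needs $\tilde O(Tk^*+1/\alpha^2)$ inputs.

The two samples are independent. Each copy can therefore treat the other as part of the party asking the comparisons. We give each copy failure probability $\beta/6$. ∎

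### A.5 Proof of Corollary 4.5

By smoothness,
$$\mathcal L(W-v/H)\le\mathcal L(W)-\frac{\|G\|^2-\|v-G\|^2}{2H}.$$
Sum over the steps, using $\|v-G\|\le\alpha$ from Theorem 4.3. The average of $\|G(W^\tau)\|^2$ is then at most $2H\Delta/T+\alpha^2\le2\alpha^2$. ∎

### A.6 Proof of Theorem 5.1

For the term $1/\alpha^2$, take $f=uVx$ with scalars $x=V=1$ and $u=0$, and labels $y\in\{\pm1\}$ of mean $\pm2\alpha$. The gradient is $(-y,0)$, and this point is admissible. An accurate first answer reveals the sign of the mean, which takes $\Omega(1/\alpha^2)$ examples.

For the other term, we analyze a game and then embed it in both settings.

**The hard distribution.** Let $k=k^*-1\ge1$ and
$$D=\min\Big\{1,\sum_j\min(\lambda_j,1/k)\Big\}.$$
By the minimality of $k^*$, we have $D>\alpha^2k$. Also $D\ge1/k$, and therefore $D>\alpha$. Put $p=\min(1,20D)$, so that $p\ge D$ and $p\ge20\alpha$.

If $kD\ge2$, then $\sum_{j\ge2}\min(\lambda_j,1/k)\ge D/2$. In this case choose finitely many numbers
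$$0\le t_j\le\min(\lambda_{j+1},1/k)\quad(j\le J),\qquad\sum_jt_j=D/4 .$$
If $kD<2$, put $J=0$.

Let $N=100n^2$, $m_0=1+J+N$ and $\nu=\min(\alpha,\sqrt{\lambda_{m_0}})$. Write the standard basis of $\mathbb R^{m_0}$ as $e_0,e_1,\dots,e_J,e'_1,\dots,e'_N$.

An example is a pair $\omega=(i,\xi)$. Its *identity* $i$ is 0 with probability $1-p$, and is otherwise uniform in $[N]$. Independently, $\xi$ is uniform in $\{\pm1\}^J$. Define
$$\zeta(\omega)=\sum_{j\le J}\xi_j\sqrt{t_j/p}\;e_j,\qquad\phi_A(\omega)=1[i\notin A\cup\{0\}]\Big(\frac{5\alpha}pe_0+\zeta(\omega)+\nu e'_i\Big),$$
where $A\subseteq[N]$ is a set of removed identities.

We have $\|\phi_A\|^2\le\frac1{16}+\frac14+\frac1{16}$, so $\|\phi_A\|\le0.62$. The mean $\bar\phi_A$ has norm at most $6\alpha$. Its $e_0$-coordinate is $5\alpha(1-|A|/N)$, and its coordinates along $e_1,\dots,e_J$ vanish. Finally,
$$\mathbb E\,\phi_A\phi_A^\top\preceq\operatorname{diag}\Big(\frac{50\alpha^2}p,\ t_1,\dots,t_J,\ \frac{2\nu^2}N,\dots,\frac{2\nu^2}N\Big)\preceq\operatorname{diag}(\lambda_1,\dots,\lambda_{m_0}).$$
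So the covariance of $\phi_A$ obeys the profile.

**The game.** Embed $\mathbb R^{m_0}$ in $\mathbb R^{m_1}$, and put $\vartheta=\nu\alpha/6n$. A player holds i.i.d. examples $\omega_1,\dots,\omega_n$. Start with $A_1=\emptyset$. Round $\tau$ proceeds as follows.

1. Draw a Haar orthogonal matrix $O_\tau$ and a threshold $\vartheta_\tau$ uniform in $[\vartheta,2\vartheta]$, independently of everything else.
2. The player sees $A_\tau$ and the vectors $O_\tau\phi_{A_\tau}(\omega_l)$ for $l\le n$. It returns $u^\tau\in\mathbb R^{m_1}$.
3. The player wins the round if $\|u^\tau-O_\tau\bar\phi_{A_\tau}\|\le\alpha$.
4. Set $I_\tau=\{i:|\langle u^\tau,O_\tau e'_i\rangle|>\vartheta_\tau\}$ and $A_{\tau+1}=A_\tau\cup I_\tau$.

**Lemma A.1.** *There is an absolute constant $c_0>0$ such that, if $n\log(2n)<c_0Tk$ and $m_1$ is large enough, every player wins all $T$ rounds with probability at most $1/5$.*

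*Proof.* We first describe three events that hold together with probability at least $4/5$.

*(i) The sampled nonzero identities are distinct, and there are at most $10pn$ of them.* This fails with probability at most $0.005+0.1$.

*(ii) Few noise vectors cannot cancel.* This event is needed only when $kD\ge2$. Let $\sigma^2=\|\zeta\|^2=D/4p$ and $s=\lfloor kD/(C_1\log2n)\rfloor$. We claim that, for a large constant $C_1$, with probability at least $0.95$,
$$\Big\|\sum_lc_l\,\zeta(\omega_l)\Big\|\ge\frac\sigma2\|c\|\quad\text{for every $c\in\mathbb R^n$ with at most $s$ nonzero entries.}\tag{3}$$

This is trivial if $s=0$. Otherwise, fix a unit vector $c$. The squared norm in (3) equals $\sum_jY_j$, where $Y_j=(t_j/p)(\sum_lc_l\xi_{l,j})^2$. The $Y_j$ are independent and nonnegative, with
$$\sum_j\mathbb EY_j=\sigma^2,\qquad\sum_j\mathbb EY_j^2\le\frac{3\sigma^2}{kp}=\frac{12\sigma^4}{kD}.$$
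The lower-tail bound for sums of nonnegative variables gives
$$\Pr\Big[\sum_jY_j\le\frac{\sigma^2}2\Big]\le\exp\Big(-\frac{(\sigma^2/2)^2}{2\sum_j\mathbb EY_j^2}\Big)\le e^{-kD/96}.$$
The map $c\mapsto\sum_lc_l\zeta(\omega_l)$ has norm at most $\sigma\sqrt n$. The $s$-sparse unit vectors have a $1/(5\sqrt n)$-net of size at most $2(11n^{3/2})^s$. A union bound over this net proves (3), since $1/\sqrt2-1/5>1/2$.

*(iii) Guesses outside the observed span are useless.* Call $l$ *alive* in round $\tau$ if $\phi_{A_\tau}(\omega_l)\ne0$. Write
$$u^\tau=\sum_{l\text{ alive}}c_l\,O_\tau\phi_{A_\tau}(\omega_l)+u_\perp,$$
with $u_\perp$ orthogonal to the observed vectors. Given the player's view, the direction of $O_\tau^\top u_\perp$ is uniform in a subspace of dimension at least $m_1-n$. So its projection onto $\mathbb R^{m_0}$ has norm at most $\vartheta\|u_\perp\|$, except with probability $m_0/((m_1-n)\vartheta^2)$. For large $m_1$, this holds in all rounds with probability at least $0.99$.

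Now assume (i)–(iii), and suppose that all rounds up to $\tau$ are won. Then $\|u_\perp\|\le7\alpha\le1$. Let $w$ be the projection of $O_\tau^\top u^\tau$ onto $\mathbb R^{m_0}$. It is within $\vartheta$ of $\sum_lc_l\phi_{A_\tau}(\omega_l)$.

The coordinate of $w$ along $e'_i$ is therefore $\nu c_l\pm\vartheta$ if $i$ is the identity of an alive $l$. Otherwise it has absolute value at most $\vartheta$. Hence $I_\tau$ contains only identities of alive examples, and by induction $|A_\tau|\le n$. We identify $I_\tau$ with the corresponding set of examples.

Every alive $l\notin I_\tau$ has $|c_l|\le3\vartheta/\nu=\alpha/2n$. Since $\|w-\bar\phi_{A_\tau}\|\le\alpha$, it follows that
$$\Big\|\sum_{l\in I_\tau}c_l\,\phi_{A_\tau}(\omega_l)-\bar\phi_{A_\tau}\Big\|\le2\alpha .$$
Reading off the coordinate $e_0$, and then the coordinates $e_1,\dots,e_J$, we get
$$\sum_{l\in I_\tau}c_l\ge\frac p2,\qquad\Big\|\sum_{l\in I_\tau}c_l\,\zeta(\omega_l)\Big\|\le2\alpha .$$

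In particular, $|I_\tau|\ge1$. If $kD\ge2$ and $|I_\tau|\le s$, then (3) and Cauchy–Schwarz give $\sigma p/(4\sqrt{|I_\tau|})\le2\alpha$. Since $p\ge D>\alpha^2k$, this yields
$$|I_\tau|\ge\frac{pD}{256\alpha^2}\ge\frac{kD}{256}.$$
In all cases, $|I_\tau|\ge c_1kD/\log(2n)$ for an absolute constant $c_1>0$.

The sets $I_\tau$ are disjoint. By (i), winning all rounds requires
$$\frac{c_1TkD}{\log(2n)}\le10pn\le200Dn .$$
This is impossible for $c_0=c_1/200$. ∎

Since $k\ge k^*/2$, the hypothesis of Lemma A.1 holds whenever $n<c\,Tk^*/\log(2Tk^*)$ for a small enough constant $c$.

### A.7 Completing the Proof of Theorem 5.1

In each setting we build a random instance on which any oracle fails with probability greater than $1/3$. Some fixed instance then has the same property.

**Setting (a).** Extend $\mathbb R^{m_1}$ by one coordinate for each pair $(\tau,A)$, where $0\le\tau\le T$ and $A\subseteq[N]$. Let $\bar W_{\tau,A}$ be $12\alpha$ times the corresponding basis vector. The closed balls of radius $7\alpha$ around these points are disjoint. Draw $O_\tau$ and $\vartheta_\tau$ for $0\le\tau\le T$ as in the game, and put $\delta=\vartheta/(200NT)$.

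Consider a point $W$ in the ball around $\bar W_{\tau,A}$, with $\tau<T$, such that every $|\langle W,O_\tau e'_i\rangle|$ differs from $\vartheta_\tau$ by at least $\delta$. For such $W$, define
$$A'=A\cup\{i:|\langle W,O_\tau e'_i\rangle|>\vartheta_\tau\},$$
$$\ell(W;\omega)=\tfrac12\|W-\bar W_{\tau+1,A'}\|^2+\langle W,O_{\tau+1}\phi_{A'}(\omega)\rangle .$$
These points form finitely many disjoint compact cells, indexed by $(\tau,A,A')$. Smooth cutoff functions extend $\ell$ to an infinitely differentiable loss that agrees with these formulas near each cell.

On a cell, the gradient is
$$W-\bar W_{\tau+1,A'}+O_{\tau+1}\phi_{A'}(\omega).$$
Its norm is at most $31\alpha+0.62\le1$, and its covariance is a rotation of that of $\phi_{A'}$. So every point of every cell is admissible.

Start at $W^1=\bar W_{0,\emptyset}$. Suppose inductively that $W^\tau$ lies in a cell of the ball with index $\tau-1$, and that this cell has $A'=A_\tau$. Then a player in round $\tau$ can compute everything that the oracle sees. Let the player return the $\mathbb R^{m_1}$-component $u^\tau$ of
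$$\tilde u=v^\tau-W^\tau+\bar W_{\tau,A_\tau}.$$
If the oracle's error is at most $\alpha$, the player wins the round and $\|\tilde u\|\le7\alpha$. The next iterate is $W^{\tau+1}=\bar W_{\tau,A_\tau}-\tilde u$, which lies in the next ball.

The threshold $\vartheta_\tau$ is independent of $(u^\tau,O_\tau)$. So $W^{\tau+1}$ lies in a cell except with probability $2\delta N/\vartheta=1/(100T)$, and that cell has $A'=A_{\tau+1}$. This completes the induction.

By Lemma A.1, with probability at least $0.79$ the oracle makes an error larger than $\alpha$ while all iterates so far are admissible.

**Setting (b).** For each of the finitely many values of $\omega$, draw independent Haar orthogonal matrices $U_{1,\omega},\dots,U_{T,\omega}$ of size $m_1$. The input $x_\omega$ has one block for each possible value of $\omega$. Its own block lists the entries of these matrices, and its other blocks are zero. Every label is $y=1$.

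The network is $f=\langle u,Vx\rangle$, with parameters $(u,V)$. At $u=0$, the gradient of the squared loss is $(-Vx,0)$.

At step $\tau$, the optimizer forms the table
$$c_{\tau,\omega}=U_{\tau,\omega}O_\tau\phi_{A_\tau}(\omega).$$
It sets $u=0$. It takes $V$ to be the matrix that applies $U\mapsto-U^\top c_{\tau,\omega}$ to the $\tau$-th matrix of block $\omega$, and sums over the blocks. This $V$ depends only on $\tau$ and the table.

The gradient at $x_\omega$ is then $(O_\tau\phi_{A_\tau}(\omega),0)$. So the point is admissible, with $f=0$ and $\|\nabla f\|\le1$. The optimizer takes the $u$-component of the oracle's answer as $u^\tau$, and updates $A_\tau$ as in the game.

For an unsampled $\omega$, the entry $c_{\tau,\omega}$ is uniform on the sphere of radius $\|\phi_{A_\tau}(\omega)\|$, independently of the rest of the oracle's view and of $O_\tau$. For a sampled $\omega$, it is determined by $U_{\tau,\omega}$ and the vector that the player sees. A player can therefore draw the sampled matrices itself and simulate the oracle's entire view, including all network weights.

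By Lemma A.1, the oracle fails with probability at least $4/5$. ∎
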